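# The Worst-Case Cost of Circulant Covariances in Gaussian Mixture Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-complexity variant of the Gaussian mixture model (GMM) channel estimator replaces Toeplitz covariance matrices by circulant ones. We determine the worst-case cost of this replacement over all angular spectra and array sizes, for zero-mean conditionally Gaussian channels that are fully observed in white noise. If the genie-aided Wiener filter has normalized mean square error (nMSE) at most $\varepsilon$, then the largest possible nMSE of the best genie-aided circulant filter is $(1/\varepsilon+\mathrm{SNR}^2)^{-1/2}+O(\varepsilon)$, with absolute constants. For $\varepsilon\le10^{-3}$, the supremum over the SNR is exactly $\tanh(x)/x$, where $x=\sqrt{1/\varepsilon-1}$. For two-dimensional arrays at fixed SNR, the worst case is asymptotic to $\sqrt\varepsilon\ln(1/\varepsilon)/\pi$ as $\varepsilon\to0$. For large arrays, these laws carry over to the GMM estimator if the covariance norms are bounded and the numbers of channel and model components are subexponential in the array size. In particular, there are Gaussian channels for which one unconstrained component is optimal, while exponentially many circulant components are needed to come close, even with arbitrary means.

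## I. Introduction

The conditional mean estimator (CME) minimizes the mean square error of channel estimation, but it requires the channel distribution. Koller, Fesl, Turan, and Utschick [1] approximate this distribution by a GMM and use the CME of the approximation. For invertible observation matrices, they prove pointwise convergence to the true CME when the densities converge uniformly.

With $N$ antennas and $K$ components, one estimate costs $O(KN^2)$ operations. To reduce this to $O(KN\log N)$, the covariance matrices in [1] can be constrained to be circulant. The motivation is that a uniform linear array has Toeplitz covariance matrices, and that large Toeplitz matrices are close to circulant ones. This closeness holds for a fixed spectrum as $N$ grows. It does not say how much is lost on a given array, in particular when the optimal error is itself small.

In this paper, we determine that loss in the worst case, for the identity observation matrix and white noise. We first compare two filters that know the covariance matrix of the current channel. If the unconstrained filter has nMSE $\varepsilon$, the best circulant filter has nMSE at most
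$$
\left(1/\varepsilon+\mathrm{SNR}^2\right)^{-1/2}+10\varepsilon .
$$
A comb of equally spaced paths attains this bound up to $O(\varepsilon)$ on arbitrarily large arrays. The constraint can therefore turn an nMSE of $-40$ dB into one of about $-20$ dB, and it cannot do appreciably worse. For $\varepsilon\le10^{-3}$, we also find the exact worst case over all SNRs.

We then show that, for bounded covariance norms, a circulant GMM estimator with $e^{o(N)}$ components cannot asymptotically beat the best circulant filter. This holds for all means, weights, and circulant covariances, so better training cannot remove the loss.

Section II defines the models, and Section III reviews circulant approximations. Section IV states and discusses the results. Section V describes the worst-case channels. The proofs are in the appendices.

*Notation:* We write $f(t)=t/(1+t)$ and $\phi(t)=\sin^2(\pi t)/(\pi t)^2$, with $\phi(0)=1$. A function of a Hermitian matrix acts on its eigenvalues. The Euclidean and spectral norms are both written $\|\cdot\|$.

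## II. Signal Models

We observe
$$
\mathbf y=\mathbf h+\mathbf n\in\mathbb C^N,\qquad \mathbf h\mid\delta\sim\mathcal N_{\mathbb C}(\mathbf 0,\mathbf C_\delta),\qquad \mathbf n\sim\mathcal N_{\mathbb C}(\mathbf 0,\sigma^2\mathbf I). \tag{1}
$$
The noise is independent of $(\mathbf h,\delta)$. The variable $\delta$ describes the propagation geometry and may have any distribution. We normalize $\mathrm E\|\mathbf h\|^2=N$, so the SNR is $1/\sigma^2$. The nMSE of an estimator is $\mathrm E\|\mathbf h-\hat{\mathbf h}\|^2/N$.

### A. Uniform Linear Arrays

A *Toeplitz channel* is a model (1) in which every $\mathbf C_\delta$ is Toeplitz. The single-input 3GPP model used in [1] is an example. Define the unit-norm steering vector
$$
\mathbf a(\theta)=N^{-1/2}\big(e^{2\pi\mathrm i\,l\theta/N}\big)_{l=0}^{N-1}.
$$
By Carathéodory's theorem [2], every positive semidefinite Toeplitz matrix has the form
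$$
\mathbf C=\int_{[0,N)}\mathbf a(\theta)\mathbf a(\theta)^{\mathrm H}\,d\mu(\theta) \tag{2}
$$
with a finitely supported measure $\mu\ge0$. The identity $\sum_{l\in\mathbb Z}(t+l)^{-2}=\pi^2/\sin^2(\pi t)$ gives
$$
|\mathbf a(\omega)^{\mathrm H}\mathbf a(\theta)|^2=\sum_{l\in\mathbb Z}\phi(\omega-\theta+lN),\qquad \sum_{n\in\mathbb Z}\phi(n-\theta)=1. \tag{3}
$$
The discrete Fourier transform (DFT) matrix $\mathbf F$ has the rows $\mathbf a(n)^{\mathrm H}$, $0\le n<N$.

### B. Two-Dimensional Arrays

A *two-level channel* has $N=N_1N_2$ and covariance matrices of the form (2) with steering vectors $\mathbf a(\theta_1)\otimes\mathbf a(\theta_2)$. The factors have lengths $N_1$ and $N_2$. This covers planar arrays, links between two linear arrays, and fully observed time-frequency grids. In this case, $\mathbf F$ denotes the two-dimensional DFT.

In both models, we call a matrix *circulant* if $\mathbf F$ diagonalizes it.

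## III. Circulant Approximations in the Literature

### A. Circulant Filters

A receiver that knows $\delta$ attains the nMSE
$$
\mathcal E_{\rm gen}=\frac{\sigma^2}{N}\,\mathrm E\operatorname{tr}f(\mathbf C_\delta/\sigma^2).
$$
This is the genie benchmark of [1]. It is a lower bound on the nMSE of the CME, with equality if $\delta$ is constant.

Let $c_{\delta,n}$ be the diagonal entries of $\mathbf F\mathbf C_\delta\mathbf F^{\mathrm H}$. A circulant filter with gains $g_n$ has conditional error $\sum_n(|1-g_n|^2c_{\delta,n}+\sigma^2|g_n|^2)$. The best gains are $g_n=f(c_{\delta,n}/\sigma^2)$, and they yield
$$
\mathcal E_{\rm circ}=\frac{\sigma^2}{N}\,\mathrm E\sum_nf(c_{\delta,n}/\sigma^2).
$$
The circulant matrix with eigenvalues $c_{\delta,n}$ is Chan's approximation of $\mathbf C_\delta$ [3].

### B. Circulant Filters in Channel Estimation Literature

For a fixed and sufficiently regular spectrum, Pearl [4] shows that the loss of DFT-based filtering vanishes as $N$ grows. The underlying asymptotic equivalence is reviewed in [5] and extended to individual eigenvalues in [6]. It motivates the fast channel estimators in [1], [7], and [8].

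Leakage from paths between DFT grid points is also well known. Its effect on DFT-based channel estimators is analyzed in [9]. The energy of one path within a window of DFT bins is bounded in [10], where the bound is weakest for a half-bin offset. The experiments in [11] show a gap between block-circulant and unconstrained GMM estimators that widens with the SNR. In [12], the DFT is shown to be locally optimal for an $\ell^4$ measure of sparsity.

We are not aware of an earlier sharp comparison of $\mathcal E_{\rm circ}$ with $\mathcal E_{\rm gen}$ that is uniform over spectra and array sizes. Single-path calculations do not give one. Closely spaced paths can have a small effective rank, and the leakage of different paths overlaps.

## IV. Main Part

### A. Channel Estimator

For a GMM with weights $p_k>0$, means $\boldsymbol\mu_k$, and covariance matrices $\mathbf B_k\succeq\mathbf 0$, the estimator of [1] is
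$$
\hat{\mathbf h}(\mathbf y)=\sum_{k=1}^K\rho_k(\mathbf y)\Big(\boldsymbol\mu_k+\mathbf B_k(\mathbf B_k+\sigma^2\mathbf I)^{-1}(\mathbf y-\boldsymbol\mu_k)\Big). \tag{4}
$$
The responsibilities $\rho_k(\mathbf y)$ sum to one and are proportional to $p_k\mathcal N_{\mathbb C}(\mathbf y;\boldsymbol\mu_k,\mathbf B_k+\sigma^2\mathbf I)$. We call (4) a *circulant GMM estimator* if every $\mathbf B_k$ is circulant. It is nonlinear, and its means need not lie along DFT beams. Its relation to $\mathcal E_{\rm circ}$ therefore requires a proof.

### B. Worst-Case Loss of Circulant Filters

Let $\Gamma(\varepsilon,\sigma)$ be the supremum of $\mathcal E_{\rm circ}$ over all $N$ and all Toeplitz channels with $\mathcal E_{\rm gen}\le\varepsilon$. Set
$$
G=G(\varepsilon,\sigma)=\left(\frac1\varepsilon+\frac1{\sigma^4}\right)^{-1/2}.
$$
The next three theorems are proved in Appendices A, B, and C.

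**Theorem 1.** *For all $\sigma>0$ and $0<\varepsilon<1$,*
$$
G-3\varepsilon\le\Gamma(\varepsilon,\sigma)\le G+10\varepsilon .
$$
*Let $Q=\lceil\sigma^2(1-\varepsilon)/\varepsilon\rceil$. For every multiple $N$ of $Q$, there is a Gaussian Toeplitz channel with covariance norm $Q$, $\mathcal E_{\rm gen}\le\varepsilon$, and $\mathcal E_{\rm circ}\ge G-3\varepsilon$.*

We have $\varepsilon/G=(\varepsilon+\varepsilon^2/\sigma^4)^{1/2}$. The two bounds thus agree to first order whenever the genie is much better than both trivial estimators, $\hat{\mathbf h}=\mathbf 0$ and $\hat{\mathbf h}=\mathbf y$.

**Theorem 2.** *Let $0<\varepsilon\le10^{-3}$ and $x=\sqrt{1/\varepsilon-1}$. Then*
$$
\sup_{\sigma>0}\Gamma(\varepsilon,\sigma)=\frac{\tanh x}{x}.
$$

Define $\Gamma_2$ like $\Gamma$, with the supremum taken over two-level channels.

**Theorem 3.** *For fixed $\sigma>0$ and $\varepsilon\to0$,*
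$$
\Gamma_2(\varepsilon,\sigma)=(1+o(1))\,\frac{\sqrt\varepsilon}{\pi}\ln\frac1\varepsilon .
$$

### C. Consequences for the GMM Estimator

The following theorem is proved in Appendix D. It applies to both array models.

**Theorem 4.** *Consider the model (1).*

*(a) Every circulant GMM estimator with zero means has nMSE at least $\mathcal E_{\rm circ}/2$, for all $N$ and $K$.*

*Now suppose that $\|\mathbf C_\delta\|\le\lambda$ for all $\delta$ and that $K\le e^N$. Put $\eta=c_0(\sigma^2+\lambda)\sqrt{\ln(2K)/N}$, where $c_0$ is a sufficiently large absolute constant.*

*(b) Every circulant GMM estimator with $K$ components and arbitrary means has nMSE at least $\mathcal E_{\rm circ}-\eta$.*

*(c) If $\delta$ takes $K$ values, some circulant GMM estimator with $K$ components has nMSE at most $\mathcal E_{\rm circ}+\eta$. It uses the true weights, zero means, and the circulant approximations of the $\mathbf C_\delta$, so its parameters do not depend on $\sigma$.*

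Theorems 1 and 4 combine as follows.

**Corollary 1.** *Fix $\sigma>0$ and $0<\varepsilon<1$. Consider sequences of Toeplitz channels with $N\to\infty$, bounded covariance norms, $e^{o(N)}$ values of $\delta$, and a CME with nMSE at most $\varepsilon$.*

*For every such sequence, circulant GMM estimators with $e^{o(N)}$ components attain an nMSE of at most $G+10\varepsilon+o(1)$. For one such sequence, which consists of Gaussian channels, all these estimators have nMSE at least $G-3\varepsilon-o(1)$.*

### D. Discussion of the Theorems

The approximating mixtures invoked in [1] have scaled identity covariance matrices, which are circulant. The convergence theorem of [1] therefore covers circulant GMMs. Corollary 1 shows how slow this convergence can be. If $\varepsilon\ll\min(1,\sigma^2)$, exponentially many components are needed on a channel for which one unconstrained component is exact.

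The covariance matrix of this channel is singular, but that is inessential. Replacing it by $(1-t)\mathbf C+t\mathbf I$ with a small $t>0$ gives a smooth density and changes $\mathcal E_{\rm gen}$ and $\mathcal E_{\rm circ}$ by at most $2t$.

There is no conflict with [4] and [5], because the worst-case spectrum changes with $N$. Its number of paths is a fixed fraction of the number of antennas.

Theorem 1 has two regimes. If $\varepsilon\ll\min(1,\sigma^4)$, the worst circulant error is about $\sqrt\varepsilon$. If $\sigma^4\ll\varepsilon\ll\sigma^2$, it is about $\sigma^2$. In the second regime, the constraint can remove almost the entire gain over least squares.

## V. Worst-Case Channels and a Numerical Example

Let $N=PQ$ and $0<\theta<1$. The *comb channel* is the Gaussian channel with covariance matrix
$$
\mathbf C=Q\sum_{l=0}^{P-1}\mathbf a(\theta+lQ)\,\mathbf a(\theta+lQ)^{\mathrm H}.
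$$
It has $P$ independent Rayleigh paths with orthonormal steering vectors, so $\|\mathbf C\|=Q$. Using (3), we obtain
$$
\mathcal E_{\rm gen}=\frac{\sigma^2}{Q+\sigma^2},\qquad
c_n=Q\sum_{l\in\mathbb Z}\phi(n-\theta-lQ)=\frac{\sin^2(\pi\theta)}{Q\sin^2(\pi(n-\theta)/Q)}. \tag{5}
$$
With $\alpha=\sigma^2Q/\sin^2(\pi\theta)$, it follows that
$$
\mathcal E_{\rm circ}=\frac{\sigma^2}{Q}\sum_{n=0}^{Q-1}\frac1{1+\alpha\sin^2(\pi(n-\theta)/Q)}
\ \ge\ \frac{\sigma^2}{\sqrt{1+\alpha}}-\frac{\sigma^2}{Q}. \tag{6}
$$
For the inequality, regard the summand as a function of real $n$. Its integral over a period is $Q/\sqrt{1+\alpha}$. The integral exceeds the sum by at most the positive variation over a period, which is at most one.

Neither error depends on $P$. At fixed $\sigma$ and large $Q$, the bound (6) is asymptotic to $\sin(\pi\theta)\sqrt{\mathcal E_{\rm gen}}$. The square-root loss thus occurs for every fixed off-grid offset.

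As an example, take $N=128$ and an SNR of 10 dB, as in [1], and a single path with $\theta=1/2$. Then $\mathcal E_{\rm gen}\approx7.8\cdot10^{-4}$ and $\mathcal E_{\rm circ}\ge0.026$, a loss of more than 15 dB. By Theorem 4(a), a zero-mean circulant GMM loses more than 12 dB for every $K$. By Theorem 2, no Toeplitz channel with this genie error has $\mathcal E_{\rm circ}>0.028$, at any array size or SNR.

## VI. Conclusion and Outlook

For fully observed Toeplitz channels in white noise, we determined the worst-case error of circulant filtering up to a constant multiple of the genie error. For genie errors of at most $10^{-3}$, we found its supremum over the SNR exactly. With bounded covariance norms, subexponentially many GMM components cannot avoid this loss on large arrays.

The lower bound in Theorem 2 holds for all $0<\varepsilon<1$. We expect the same of the upper bound, but have proved it only for $\varepsilon\le10^{-3}$. Incomplete pilot patterns remain to be studied, as does the question of whether expectation-maximization attains the performance in Theorem 4(c).

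## Appendix A: Proof of Theorem 1

In Appendices A to C, the upper bounds are first proved for a single matrix $\mathbf C=\mathbf C_\delta/\sigma^2$. Write $c_n=\mathbf a(n)^{\mathrm H}\mathbf C\mathbf a(n)$ and
$$
T=\operatorname{tr}f(\mathbf C),\qquad D=\sum_{n=0}^{N-1}f(c_n).
$$
Taking expectations and multiplying by $\sigma^2/N$ turns $T$, $D$, and $\operatorname{tr}\mathbf C$ into $\mathcal E_{\rm gen}$, $\mathcal E_{\rm circ}$, and $1$.

Represent $\mathbf C$ by (2) and extend $\mu$ with period $N$. By (3),
$$
\mathbf a(\omega)^{\mathrm H}\mathbf C\mathbf a(\omega)=\int_{\mathbb R}\phi(\omega-\theta)\,d\mu(\theta).
$$
For the *cells* $I_j=[j,j+1)$, define
$$
M_j=\mu(I_j),\qquad z_j=\int_{I_j}\phi(\theta-j-\tfrac12)\,d\mu(\theta),\qquad d_j=\sqrt{z_j}.
$$
Then $(4/\pi^2)M_j\le z_j\le M_j$ and $\sum_jM_j=\operatorname{tr}\mathbf C$. Sums over cells run over one period.

We need two lemmas. The first bounds the genie error from below without any separation of the paths.

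**Lemma 1.** *(a) We have $\sum_j\min(M_j,2)\le\frac{23}3T$.*

*(b) If $0\le\beta_j\le b$ for all $j$, then*
$$
T\ge\sum_j\big[2\beta_jd_j-\beta_j^2(1+z_j)-b^2(M_j-z_j)\big].
$$

*(c) For every set $\mathcal J$ of $r$ cells, $\sum_{j\in\mathcal J}d_j\le\sqrt{T(r+\operatorname{tr}\mathbf C)}$.*

*Proof.* (a) Scale $\mu$ on each cell to the mass $\min(M_j,2)$. This gives a measure $\mu'$ and a matrix $\mathbf C'\preceq\mathbf C$. Bound $\phi$ by one on the cell containing $\omega$ and on its two neighbors, and by $(\pi t)^{-2}$ elsewhere. Then
$$
\mathbf a(\omega)^{\mathrm H}\mathbf C'\mathbf a(\omega)\le2\Big(3+2\sum_{l\ge1}\frac1{\pi^2l^2}\Big)=\frac{20}3.
$$
Eigenvalue monotonicity and Jensen's inequality give
$$
T\ge\operatorname{tr}f(\mathbf C')=\int_{[0,N)}\mathbf a^{\mathrm H}(\mathbf I+\mathbf C')^{-1}\mathbf a\,d\mu'\ge\frac3{23}\sum_j\min(M_j,2).
$$

(b) Write $\mathbf C=\mathbf V\mathbf V^{\mathrm H}$, with one column $\sqrt{\mu(\{\theta\})}\,\mathbf a(\theta)$ for each atom in $[0,N)$. The vectors $\mathbf u_j=\mathbf a(j+\frac12)$ form an orthonormal basis. By (3), for each nonempty cell there is a unit vector $\mathbf x_j$, supported on its atoms, with $\mathbf u_j^{\mathrm H}\mathbf V\mathbf x_j\ge d_j$. For empty cells, let $\mathbf x_j=\mathbf 0$.

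Set $\mathbf Y=\sum_j\beta_j\mathbf u_j\mathbf x_j^{\mathrm H}$ and $q_j=\mathbf u_j^{\mathrm H}\mathbf C\mathbf u_j$. Completing the square and using the orthogonality of the $\mathbf x_j$ yields
$$
\begin{aligned}
T=\operatorname{tr}\mathbf V^{\mathrm H}(\mathbf I+\mathbf C)^{-1}\mathbf V
&\ge2\operatorname{Re}\operatorname{tr}\mathbf Y^{\mathrm H}\mathbf V-\operatorname{tr}\mathbf Y^{\mathrm H}(\mathbf I+\mathbf C)\mathbf Y\\
&\ge\sum_j\big[2\beta_jd_j-\beta_j^2(1+q_j)\big].
\end{aligned}
$$
Since $q_j\ge z_j$ and $\sum_jq_j=\sum_jM_j$, we have $\sum_j\beta_j^2(q_j-z_j)\le b^2\sum_j(M_j-z_j)$. This proves (b).

(c) Choose $\beta_j=b$ on $\mathcal J$ and $\beta_j=0$ elsewhere. Then $T\ge2b\sum_{\mathcal J}d_j-b^2(r+\operatorname{tr}\mathbf C)$. Maximize over $b$. ∎

The second lemma accounts for overlapping leakage. Its proof uses the ideas behind Boole's identity [13] and Cotlar's identity for the square of a Hilbert transform [14]. Let $\gamma(u)=u/\sqrt{1+u^2}$.

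**Lemma 2.** *Let $L>0$. For finitely many $t_j\in\mathbb R$ and $\alpha_j>0$, put*
$$
c(t)=\sum_j\frac{\alpha_j^2}{\sin^2(\pi(t-t_j)/L)},\qquad u=\sum_j\alpha_j .
$$
*Then $\int_0^Lf(c(t))\,dt\le L\gamma(u)$.*

*Proof.* Merging points that coincide modulo $L$ preserves $c$ and decreases $u$, so assume they are distinct. Let $\psi_j=\pi(t-t_j)/L$ and $H=\sum_j\alpha_j\cot\psi_j$. Expand $H^2$ and use, for $i\ne j$,
$$
\cot\psi_i\cot\psi_j=-1+\cot(\psi_j-\psi_i)(\cot\psi_i-\cot\psi_j).
$$
The differences $\psi_j-\psi_i$ do not depend on $t$. Hence
$$
c=u^2+H^2+R,\qquad R=\sum_j\kappa_j\cot\psi_j,
$$
with real constants satisfying $\sum_j\kappa_j=0$.

Let $\zeta_j=e^{2\pi\mathrm it_j/L}$ and define
$$
\mathcal H(\zeta)=\sum_j\alpha_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad
\mathcal R(\zeta)=\sum_j\kappa_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta}.
$$
At $\zeta=e^{2\pi\mathrm it/L}$, these functions equal $\mathrm iH$ and $\mathrm iR$. At $\zeta=0$, they equal $u$ and $0$. Also, $\operatorname{Re}\mathcal H>0$ in the open unit disk.

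For $v>0$, the rational functions $1/(v+\mathcal H)$ and $\mathcal R/(v+\mathcal H)$ therefore have no poles in the closed disk. Write $\langle\cdot\rangle$ for the average over a period. Apply the mean value property to the real part of the first function and the imaginary part of the second:
$$
\Big\langle\frac1{v^2+H^2}\Big\rangle=\frac1{v(v+u)},\qquad\Big\langle\frac R{v^2+H^2}\Big\rangle=0.
$$
Differentiating the second identity in $v$ gives $\langle R/(v^2+H^2)^2\rangle=0$. Now set $v=\sqrt{1+u^2}$ and bound $f$ by its tangent at $u^2+H^2$:
$$
\langle f(c)\rangle\le\Big\langle1-\frac1{v^2+H^2}+\frac R{(v^2+H^2)^2}\Big\rangle=1-\frac1{v(v+u)}=\frac uv .\qquad∎
$$

*Proof of the upper bound in Theorem 1.* Call a cell *heavy* if $M_j>2$. Let $\mathcal J$ be the set of heavy cells, let $r=|\mathcal J|$, and let $c_n'$ be their contribution to $c_n$. Call an integer *free* if it is not an endpoint of a heavy cell. At most $2r$ integers per period are not free. Since $f\le1$ and $f'\le1$,
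$$
D\le\sum_j\min(M_j,2)+\sum_{n\text{ free}}f(c_n'). \tag{7}
$$
The last sum vanishes if $r\in\{0,N\}$.

Otherwise, we contract each heavy cell to a point. Let $\tau(t)$ be the signed length of the part of $[0,t]$ outside the heavy cells, and let $L=N-r$. The map $\tau$ is 1-Lipschitz and satisfies $\tau(t+N)=\tau(t)+L$. It takes a constant integer value $t_j$ on each heavy cell. It maps the free integers modulo $N$ injectively to integers modulo $L$ that differ from all $t_j$.

On $I_j$, we have $\sin^2(\pi\theta)\le\phi(\theta-j-\frac12)$, because $\cos t\le(\sin t)/t$ for $|t|\le\pi/2$. For free $n$, it follows that
$$
c_n'\le\sum_{j\in\mathcal J}\sum_{l\in\mathbb Z}\frac{z_j}{\pi^2(\tau(n)-t_j-lL)^2}=c(\tau(n)),
$$
where $c$ is the function of Lemma 2 with $\alpha_j=d_j/L$.

Between consecutive poles, $c$ is convex. Assign to each integer at or to the left of the minimizer the unit interval on its left. Assign to each other integer between these poles the unit interval on its right. The intervals do not overlap, and on each of them $c$ is at least its value at the assigned integer. With $S=\sum_{\mathcal J}d_j$, Lemma 2 gives
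$$
\sum_{n\text{ free}}f(c_n')\le\int_0^Lf(c(t))\,dt\le L\gamma(S/L)\le N\gamma(S/N).
$$

By Lemma 1, $S\le\sqrt{T\operatorname{tr}\mathbf C}+\sqrt{Tr}$ and $r\le\frac{23}6T$. The function $\gamma$ is increasing and 1-Lipschitz, and $\frac{23}3+\sqrt{23/6}<10$. So (7) yields
$$
D\le N\gamma\Big(\frac{\sqrt{T\operatorname{tr}\mathbf C}}N\Big)+10T .
$$
The right side is jointly concave in $(T,\operatorname{tr}\mathbf C)$. Averaging over $\delta$ gives
$$
\mathcal E_{\rm circ}\le\sigma^2\gamma(\sqrt\varepsilon/\sigma^2)+10\varepsilon=G+10\varepsilon.\qquad∎
$$

*Proof of the lower bound in Theorem 1.* Use the comb channel with $\theta=1/2$ and the stated $Q$. By (5), $\mathcal E_{\rm gen}\le\varepsilon$. If $\varepsilon>1/2$, then $G-3\varepsilon<0$ and nothing remains to be shown. Otherwise, $\sigma^2/Q\le2\varepsilon$ and $Q/\sigma^2\le1/\varepsilon+\sigma^{-2}$. By (6) and the convexity of $t^{-1/2}$,
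$$
\mathcal E_{\rm circ}\ge(G^{-2}+\sigma^{-2})^{-1/2}-2\varepsilon\ge G-\frac{G^3}{2\sigma^2}-2\varepsilon .
$$
Since $G\le\sigma^2$ and $G^2\le\varepsilon$, this is at least $G-3\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

Let $w_n=\phi(n-\frac12)=1/(\pi^2(n-\frac12)^2)$, so that $w_0=w_1=4/\pi^2$. The partial fraction expansion of $\tanh$ gives
$$
g(t):=\sum_{n\in\mathbb Z}f(tw_n)=\sqrt t\tanh\sqrt t .
$$
As a function of $s=1/(1+t)$, the ratio $g(t)/t$ equals $\sum_nw_ns/(w_n+(1-w_n)s)$, which is increasing and concave. Let $A+Bs$ be its tangent at $s=\varepsilon$. Then
$$
g(t)\le At+Bf(t)\quad(t\ge0),\qquad A+B\varepsilon=\frac{\tanh x}x, \tag{8}
$$
where
$$
B=\frac{(1+x^2)^2(\tanh x-x\operatorname{sech}^2x)}{2x^3},\qquad A=\frac{\tanh x}x-\frac B{1+x^2}.
$$
Define $b>0$ by $Bb^2=5A/3$. Since $x\ge\sqrt{999}>31.6$, these formulas imply
$$
0.499\le Ax\le0.5,\qquad0.5\le B/x\le0.502,\qquad1.287\le bx\le1.291. \tag{9}
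$$

We will prove $D\le A\operatorname{tr}\mathbf C+BT$ cell by cell. Put
$$
D_j=\sum_{n\in\mathbb Z}f\Big(\int_{I_j}\phi(n-\theta)\,d\mu(\theta)\Big),\qquad\nu_j=\frac{5z_j-2M_j}3\in[0,z_j].
$$
Subadditivity of $f$ and (3) give $D\le\sum_jD_j$. For $0\le\nu\le z$, define
$$
\Phi(\nu,z)=2f(\chi)+\sum_{n\ne0,1}f(w_n\nu),\qquad\chi=w_0\nu+\tfrac54(z-\nu).
$$

**Lemma 3.** *For every cell, $D_j\le\Phi(\nu_j,z_j)$.*

*Proof.* Take $j=0$, and write $\theta=\frac12+\xi$ and $v=4\xi^2\in[0,1]$. For $n\ge2$, let $s=\xi^2/(n-\frac12)^2\le v/9$. The product formula for the cosine gives $\cos(\pi\xi)\le(1-v)(1-v/9)$. Hence
$$
\frac{\phi(n-\theta)+\phi(1-n-\theta)}{2w_n}=\cos^2(\pi\xi)\frac{1+s}{(1-s)^2}\le(1-v)^2\Big(1+\frac v9\Big)\le(1-v)\Big(1-\frac v2\Big).
$$
The alternating Taylor series of $\phi$ gives
$$
\phi(\xi)\ge1-0.8225v+0.2705v^2-0.0477v^3\ge1-0.9v+0.3v^2 .
$$
The last polynomial equals $\frac25+\frac35(1-v)(1-\frac v2)$. Therefore
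$$
\frac{\phi(n-\theta)+\phi(1-n-\theta)}2\le w_n\frac{5\phi(\xi)-2}3\le w_n\phi(\xi). \tag{10}
$$

Let $m_n=\int_{I_0}\phi(n-\theta)\,d\mu$. Define $\tilde m_0=\tilde m_1=\chi$, evaluated at $(\nu_0,z_0)$, and $\tilde m_n=w_n\nu_0$ otherwise. Both sequences sum to $M_0$. By concavity,
$$
D_0-\Phi(\nu_0,z_0)\le\sum_{n\ne0,1}\big(f'(\tilde m_n)-f'(\chi)\big)(m_n-\tilde m_n).
$$
The first factor is nonnegative and invariant under $n\mapsto1-n$. By (10), $m_n+m_{1-n}\le2\tilde m_n$. So the sum is nonpositive. ∎

**Lemma 4.** *Let $\ell(d)=B\max_{0\le\beta\le b}\,[2\beta d-\beta^2(1+d^2)]$. For $d\ge0$ and $0\le\nu\le z=d^2$,*
$$
\Phi(\nu,z)\le A\nu+\ell(d).
$$

*Proof. Case 1: $d/(1+d^2)\le b$.* Here $\ell(d)=Bf(z)$. Since $\chi\ge w_0z$,
$$
\Phi(\nu,z)=g(\nu)+\frac{2.5\,(z-\nu)}{(1+\chi)(1+w_0\nu)}\le g(\nu)+\frac{2.5}{w_0^2}\big(f(z)-f(\nu)\big).
$$
We have $2.5/w_0^2<15.3<B$, so the claim follows from (8).

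In the remaining cases, $d$ lies between the roots $d_-<d_+$ of $b(1+d^2)=d$. By (9), $d_-\le1/24$ and $24\le d_+\le1/b\le0.78x$. On $[d_-,d_+]$,
$$
\ell(d)=2Bbd-\tfrac53A(1+d^2)\ge1.28d-0.027(1+d^2). \tag{11}
$$
At both endpoints, $\ell(d)=Bf(d^2)$.

*Case 2: $d_-\le d\le3$.* Let $\vartheta=1-2w_0=0.1894\ldots$, so that $2\chi=2.5z-(1.5+\vartheta)\nu$. Use $f(t)\le t$ for the terms $n\ne0,1$, and use $f(\chi)\le s^2+(1-s)^2\chi$. For $0\le s\le0.66$, the resulting coefficient of $\nu$ is $\vartheta-(1-s)^2(1.5+\vartheta)<0$. Thus
$$
\Phi(\nu,z)\le2s^2+2.5(1-s)^2d^2 .
$$
For $d\le1.2$, choose $s=f(1.25d^2)<0.66$. This gives $\Phi\le2f(1.25d^2)\le\min(2.5d^2,\,1.12d)$. For $1.2\le d\le3$, choose $s=0.66$. This gives $\Phi\le0.8712+0.289d^2\le1.16d$.

On the other hand, $\ell(d_-)\ge2.5d_-^2$, and (11) gives $\ell(0.47)\ge0.568$ and $\ell(3)\ge3.57$. The functions $\ell(d)-2.5d^2$ on $[d_-,0.47]$ and $\ell(d)-1.16d$ on $[0.47,3]$ are concave and nonnegative at the endpoints. Hence $\Phi\le\ell(d)$.

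*Case 3: $3\le d\le d_+$.* The function $\Phi(\nu,z)-A\nu$ is concave in $\nu$. Its derivative at $\nu=z$, multiplied by $2d$, is
$$
\tanh d+d\operatorname{sech}^2d-2Ad-\frac{5d}{(1+w_0d^2)^2}\ \ge\ 1-\frac dx-\frac{5d}{(1+0.4d^2)^2}.
$$
The last fraction decreases for $d\ge3$. The right side is therefore at least $1-0.16-0.71$ on $[3,5]$, and at least $1-0.78-0.21$ on $[5,d_+]$. Both numbers are positive, so the maximum over $\nu$ is at $\nu=z$. Consequently,
$$
\Phi(\nu,z)-A\nu\le g(z)-Az\le d-Ad^2 .
$$

It remains to show that $\ell(d)+Ad^2-d\ge0$. By (11), this function is concave on $[3,d_+]$ and positive at $3$. At $d_+=tx$, where $t\le0.78$, it equals
$$
Ad_+^2-d_++B-\frac B{1+d_+^2}\ge x\Big(0.499t^2-t+0.5-\frac{0.502}{577}\Big)>0.\qquad∎
$$

*Proof of Theorem 2.* The choice of $b$ gives $AM_j-Bb^2(M_j-z_j)=A\nu_j$. Apply Lemma 1(b) with the maximizers in the definition of $\ell(d_j)$, and then Lemmas 4 and 3:
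$$
A\operatorname{tr}\mathbf C+BT\ge\sum_j\big[A\nu_j+\ell(d_j)\big]\ge\sum_jD_j\ge D .
$$
Averaging over $\delta$ yields $\mathcal E_{\rm circ}\le A+B\varepsilon=\tanh(x)/x$.

Conversely, take the comb channel with $\theta=1/2$, even $Q$, and $\sigma^2=Q/x^2$. By (5), $\mathcal E_{\rm gen}=\varepsilon$ and $c_n\ge Qw_n$. Hence
$$
\mathcal E_{\rm circ}\ge\frac1{x^2}\sum_{-Q/2<n\le Q/2}f(x^2w_n)\longrightarrow\frac{\tanh x}x\qquad(Q\to\infty).\qquad∎
$$

## Appendix C: Proof of Theorem 3

*Upper bound.* The cells are now unit squares. Let $z_j$ be the integral of $\phi(\xi_1)\phi(\xi_2)\,d\mu$ over cell $j$, where $(\xi_1,\xi_2)$ is the offset from its center. Then $(16/\pi^4)M_j\le z_j\le M_j$. The proof of Lemma 1 applies with tensor products of the $\mathbf u_j$. Only the constant in part (a) changes, to $1+2(10/3)^2$.

As before, $D\le\sum_jD_j$, where $D_j$ is now a sum over $(n,l)\in\mathbb Z^2$. Cells with $M_j\le2$ contribute $O(T)$ in total, since $D_j\le M_j$.

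Translate a heavy cell to $[0,1)^2$. By concavity, averaging the arguments of $f$ over the reflections $n\mapsto1-n$ and $l\mapsto1-l$ does not decrease $D_j$. By (10), the average is at most $z_jw_nw_l$ if neither index is in $\{0,1\}$. It is at most $M_jw_l/2$ if only $n$ is in $\{0,1\}$, and likewise with the indices exchanged. Four terms remain. Hence
$$
D_j\le\sum_lg(z_jw_l)+4g(M_j/2)+4\le\frac{d_j}\pi\ln(2+z_j)+O(d_j).
$$
In the last step, we used $g(t)\le\sqrt t$ for $|l-\frac12|<\lceil d_j\rceil$ and $g(t)\le t$ for the other $l$.

Let $Z=\varepsilon^{-1}\ln^2(1/\varepsilon)$. The function $\ln(2+z)/\sqrt z$ decreases for $z\ge8$. For small $\varepsilon$, it follows that
$$
d_j\ln(2+z_j)\le\Big(d_j+\frac{z_j}{\sqrt Z}\Big)\ln(2+Z).
$$
By Lemma 1, the sum of $d_j$ over the heavy cells is at most $\sqrt{T\operatorname{tr}\mathbf C}+O(T)$. Summing over cells and averaging over $\delta$ gives
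$$
\mathcal E_{\rm circ}\le\Big(\sqrt\varepsilon+O(\varepsilon)+Z^{-1/2}\Big)\Big(\frac{\ln(2+Z)}\pi+O(1)\Big)=(1+o(1))\frac{\sqrt\varepsilon}\pi\ln\frac1\varepsilon .
$$

*Lower bound.* Take the Kronecker product of two comb covariances with $\theta=1/2$. Let $Q$ be the smallest even positive integer with $Q^2\ge\sigma^2/\varepsilon$, and put $m=Q^2/\sigma^2=(1+o(1))/\varepsilon$. Then $\mathcal E_{\rm gen}=1/(1+m)\le\varepsilon$, and by (5),
$$
\mathcal E_{\rm circ}\ge\frac1m\sum_{-Q/2<n,l\le Q/2}f(mw_nw_l).
$$
The $w_n$ outside this range sum to at most $1/Q$, and $g(t)\ge\sqrt t-1$. For fixed $l$, the sum over $n$ is thus at least $\sqrt{mw_l}-1-mw_l/Q$. Summing over $l$ gives at least $(2\sqrt m/\pi)\ln Q-O(\sqrt m)$ for fixed $\sigma$. Since $2\ln Q=\ln m+O(1)$, the claim follows. ∎

## Appendix D: Proof of Theorem 4

Condition on $\delta$, apply $\mathbf F$, and divide all signals by $\sigma$. The noise now has covariance $\mathbf I$. Let $\mathbf S$ be the covariance matrix of $\mathbf y$, and let $\mathbf W=\operatorname{diag}(1+c_n)$ be its diagonal part. Component $k$ models $\mathbf y$ by a Gaussian density $q_k$ with mean $\boldsymbol\mu_k$ and diagonal covariance matrix $\mathbf W_k\succeq\mathbf I$. The estimator (4) becomes
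$$
\hat{\mathbf h}=\mathbf y-\mathbf s,\qquad\mathbf s=\sum_k\rho_k\mathbf s_k,\qquad\mathbf s_k=\mathbf W_k^{-1}(\mathbf y-\boldsymbol\mu_k).
$$
Its conditional error is $J=\mathrm E\|\mathbf n-\mathbf s\|^2$. The best circulant filter has error
$$
D=\mathrm E\|\mathbf n-\mathbf W^{-1}\mathbf y\|^2=N-\operatorname{tr}\mathbf W^{-1}.
$$

*(a)* We use the fact that a real gain cannot correct a phase, which is familiar from masking in source separation [15]. With zero means, $\hat h_n$ is a real multiple of $y_n$. Write $h_n=f(c_n)y_n+\xi_n$, where $\xi_n\sim\mathcal N_{\mathbb C}(0,f(c_n))$ is independent of $y_n$. Then
$$
|h_n-\hat h_n|\ge|\operatorname{Im}(\xi_n\bar y_n)|/|y_n|.
$$
The right side has mean square $f(c_n)/2$. Summing over $n$ gives $J\ge D/2$.

For (b) and (c), let $\Lambda=1+\lambda/\sigma^2$, so that $\mathbf I\preceq\mathbf S\preceq\Lambda\mathbf I$. Put $\Delta=\Lambda\sqrt{N\ln(2K)}$. We use a standard consequence of Bernstein's inequality and the union bound [16]. Let $X_1,\dots,X_K$ be Hermitian quadratic forms, plus constants, in a standard complex Gaussian vector of dimension at most $2N$. If their matrices have norm $O(\Lambda)$ and $K\le e^N$, then
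$$
\mathrm E\max_k|X_k-\mathrm EX_k|=O(\Delta). \tag{12}
$$

*(b)* We may assume $J\le N$, since $D\le N$. Let $\mathbf r=(\mathbf S^{-1}-\mathbf W^{-1})\mathbf y$. For every diagonal matrix $\mathbf U$,
$$
\mathrm E[\mathbf r^{\mathrm H}\mathbf U\mathbf y]=\operatorname{tr}\mathbf U-\operatorname{tr}(\mathbf U\mathbf S\mathbf W^{-1})=0.
$$
Expand $J$ around $\mathbf W^{-1}\mathbf y$ and use $\mathrm E[\mathbf n\mid\mathbf y]=\mathbf S^{-1}\mathbf y$. With $\mathbf m_k=\mathbf W_k^{-1}\boldsymbol\mu_k$, this gives
$$
J\ge D-2\,\mathrm E\sum_k\rho_k\operatorname{Re}(\mathbf r^{\mathrm H}\mathbf W_k^{-1}\mathbf y)-2\,\mathrm E\sum_k\rho_k|\mathbf r^{\mathrm H}\mathbf m_k|. \tag{13}
$$
The first expectation is $O(\Delta)$ by (12).

To control the means, we use Stein's identity [17], $\mathrm E[\mathbf n^{\mathrm H}\mathbf s]=\mathrm E\sum_n\partial s_n/\partial y_n$, with Wirtinger derivatives. It applies because $\mathbf s$ and its derivatives grow at most polynomially. Since $\partial\rho_k/\partial y_n=\rho_k(\bar s_n-\bar s_{k,n})$,
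$$
\sum_n\frac{\partial s_n}{\partial y_n}=\sum_k\rho_k\operatorname{tr}\mathbf W_k^{-1}+\|\mathbf s\|^2-\sum_k\rho_k\|\mathbf s_k\|^2 .
$$
Consequently,
$$
\mathrm E\sum_k\rho_k\|\mathbf s_k\|^2\le N+\operatorname{Re}\mathrm E[(\mathbf s-\mathbf n)^{\mathrm H}\mathbf s]\le N+\sqrt J(\sqrt J+\sqrt N)\le3N .
$$
As $\|\mathbf m_k\|\le\|\mathbf s_k\|+\|\mathbf y\|$, we obtain $\mathrm E\sum_k\rho_k\|\mathbf m_k\|^2\le8\Lambda N$.

For $\mathbf m_k\ne\mathbf 0$, the variable $|\mathbf r^{\mathrm H}\mathbf m_k|^2/\|\mathbf m_k\|^2$ is zero or exponential with mean at most $\Lambda$. The expected maximum of these variables is at most $\Lambda(1+\ln K)$. By the Cauchy–Schwarz inequality, the second expectation in (13) is also $O(\Delta)$. Hence $J\ge D-O(\Delta)$. Multiplying by $\sigma^2/N$ and averaging over $\delta$ proves (b).

*(c)* We use an entropy argument of the kind familiar from exponential weighting [18]. Here $\boldsymbol\mu_k=\mathbf 0$ and $\mathbf W_\delta=\mathbf W$. With $q=\sum_kp_kq_k$,
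$$
\sum_k\rho_k\ln\frac{q_\delta}{q_k}=\ln\frac{q_\delta}q-\sum_k\rho_k\ln\frac{\rho_k}{p_k}\le\ln\frac1{p_\delta}. \tag{14}
$$
Fix $k$, and let $t_n=[\mathbf W]_{nn}/[\mathbf W_k]_{nn}$. We have $[\mathbf W]_{nn}\ge\max(1,t_n)$. Moreover, $(t-1)^2/\max(1,t)\le2(t-1-\ln t)$ for all $t>0$. Therefore
$$
\mathrm E\|\mathbf n-\mathbf s_k\|^2=D+\sum_n\frac{(t_n-1)^2}{[\mathbf W]_{nn}}\le D+2\,\mathrm E\ln\frac{q_\delta}{q_k}.
$$
So $X_k=\|\mathbf n-\mathbf s_k\|^2-2\ln(q_\delta/q_k)$ has mean at most $D$, and (12) applies to these variables. By convexity and (14),
$$
J\le\mathrm E\max_kX_k+2\ln\frac1{p_\delta}\le D+O(\Delta)+2\ln\frac1{p_\delta}.
$$
The average of $\ln(1/p_\delta)$ over $\delta$ is at most $\ln K\le\Delta$. Multiplying by $\sigma^2/N$ proves (c). ∎
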